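# A short proof of consistency of semiparametric maximum likelihood estimators under two-phase sampling

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Conditional likelihood; consistency; Glivenko–Cantelli class; Kullback–Leibler divergence; maximum likelihood; two-phase sampling.

*MSC 2020:* Primary 62G20; secondary 62D05, 62F12.

*Abstract:* Van der Vaart & Wellner (2001) proved that the restricted and unrestricted semiparametric maximum likelihood estimators are strongly consistent under two-phase Bernoulli sampling. This note gives a short, elementary proof of their theorem. Up to a constant, the log-likelihood is a parametric conditional log-likelihood minus a Kullback–Leibler divergence, and at the true regression parameter the divergence can be made to tend to zero. Wald's argument is therefore needed only for the regression parameter. The proof also removes the compactness condition on the covariate space and the uniformity in the continuity condition.

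*Résumé :* Van der Vaart & Wellner (2001) ont établi la convergence forte des estimateurs du maximum de vraisemblance semiparamétrique sous un plan de Bernoulli à deux phases. Cette note en donne une preuve courte et élémentaire, sous des hypothèses plus faibles. La log-vraisemblance y est écrite, à une constante près, comme une log-vraisemblance conditionnelle paramétrique moins une divergence de Kullback–Leibler.

## 1. INTRODUCTION

In a two-phase study, the stratum of every unit is recorded, but the response and the covariates are recorded only for a subsample. The following case is typical.

*Example 1 (Case-control sampling within a cohort).* A binary response $Y$ satisfies $\operatorname{logit} \mathrm P(Y=1\mid X=x)=\theta'x$, and the covariate $X$ has an unknown distribution $G$ on $R^d$. The two strata are the cases and the controls. Each case has its covariate measured with probability $p_1$, and each control with probability $p_2$. We wish to estimate $\theta$ and $G$.

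Maximum likelihood estimators (MLEs) for such designs were developed by Breslow & Holubkov (1997), Scott & Wild (1997) and Lawless, Kalbfleisch & Wild (1999). Their consistency is the main result, Theorem 2, of van der Vaart & Wellner (2001), hereafter VW. Breslow, McNeney & Wellner (2003) proved asymptotic normality and efficiency, and Zhang & Rockette (2005) proved consistency in a related model with missing covariates.

The proof in VW takes nine lemmas. Its difficulty comes from passing to the limit in $\theta$ and $G$ together. The candidate limit for the estimator of $G$ may have mass less than one. The lost mass is then recovered on a compactification of the covariate space, to which the whole model has to be extended.

We show that $G$ can be eliminated, by an inequality, before any limit is taken. The MLE of $\theta$ turns out to do asymptotically at least as well as the true value in the *conditional* likelihood of $Y$ given $X$ and selection. That likelihood is parametric and already identifies $\theta$.

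The ingredients have a history. The conditional likelihood is that of Manski & McFadden (1981) and Breslow & Cain (1988). Its links with the full likelihood underlie Prentice & Pyke (1979) and Scott & Wild (1997), and Che, Han & Lawless (2022) construct estimators by multiplying it by an empirical likelihood for the selected covariates. Our covering argument is that of Wald (1949). Comparing an MLE with a discrete version of the true parameter is a standard device; see Murphy (1994). Our version is the member $\lambda=0$ of the family $\widetilde G_\lambda$ in VW, and the closing use of the likelihood equations also follows VW. What appears to be new is the reduction of consistency of the full MLE to the conditional likelihood, in Proposition 1 and Lemma A.1.

Section 2 describes the model and decomposes the likelihood. Section 3 states the theorem, Section 4 illustrates it, and Section 5 compares the two proofs. The proof of the theorem is in the Appendix.

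## 2. THE MODEL AND A DECOMPOSITION OF THE LIKELIHOOD

Let $X$ have distribution $G$ on a measurable space $\mathcal X$ whose points are measurable. Given $X=x$, let $Y$ have density $f_\theta(y\mid x)$, $\theta\in\Theta$, relative to a $\sigma$-finite measure $\nu$ on $\mathcal Y$. The strata $\mathcal S_1,\dots,\mathcal S_J$ form a measurable partition of $\mathcal Y\times\mathcal X$, and $S$ is the index of the stratum containing $(Y,X)$. Put

$$Q_j^*(x,\theta)=\int 1_{\mathcal S_j}(y,x)f_\theta(y\mid x)\,d\nu(y),\qquad Q_j(\theta,G)=\int Q_j^*(x,\theta)\,dG(x).$$

The selection indicator $R$ satisfies $\mathrm P(R=1\mid Y,X)=\pi(Y,X)\equiv p_S$. We see $(Y,X)$ when $R=1$, and only $S$ when $R=0$.

The triples $(R_i,Y_i,X_i)$ are i.i.d. with law $P_0$, corresponding to the parameter $(\theta_0,G_0)$, and $\mathbb P_n$ is their empirical measure. We write $Ph$ for $\int h\,dP$ and take $0\cdot\infty=0$. The normalized log-likelihood is

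$$\ell_n(\theta,G)=\mathbb P_n\bigl[R\log f_\theta(Y\mid X)+R\log G\{X\}+(1-R)\log Q_S(\theta,G)\bigr].\tag{1}$$

Let $D_n\subset\mathcal X$ be a measurable set, possibly depending on the data, that contains $\{X_i:R_i=1,\ i\le n\}$. An *MLE* is any maximizer $(\hat\theta_n,\widehat G_n)$ of (1) over $\theta\in\Theta$ and probability measures $G$ with $G(D_n)=1$. The smallest choice of $D_n$ gives the restricted MLE of VW, and $D_n=\mathcal X$ gives the unrestricted MLE. The intermediate estimators that they mention are also included.

The probability of selection given $X=x$ is

$$s_\theta(x)=\sum_{j=1}^J p_jQ_j^*(x,\theta)=1-\sum_{j\in\mathcal J}(1-p_j)Q_j^*(x,\theta),\qquad \mathcal J\equiv\{j:p_j<1\}.\tag{2}$$

We assume that $p_*\equiv\min_jp_j>0$, so that $p_*\le s_\theta\le 1$. The density of $Y$ given $X$ and $R=1$ is $\pi f_\theta/s_\theta$. With $f_0=f_{\theta_0}$ and $s_0=s_{\theta_0}$, the conditional log-likelihood ratio of one observation is

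$$m_\theta=R\log\frac{f_\theta(Y\mid X)/s_\theta(X)}{f_0(Y\mid X)/s_0(X)}.$$

The rest of the observation is the variable $W$, equal to $X$ if $R=1$ and to $S$ if $R=0$. It takes values in the disjoint union of $\mathcal X$ and $\{1,\dots,J\}$. Its law $M_{\theta,G}$ and its empirical measure $\mathbb M_n$ are given by

$$\begin{aligned}
dM_{\theta,G}&=s_\theta\,dG\ \text{ on }\mathcal X, & M_{\theta,G}\{j\}&=(1-p_j)Q_j(\theta,G),\\
\mathbb M_n&=\mathbb G_n\equiv n^{-1}\textstyle\sum_{i=1}^nR_i\delta_{X_i}\ \text{ on }\mathcal X,\qquad & \mathbb M_n\{j\}&=a_{nj}\equiv\mathbb P_n(1-R)1\{S=j\}.
\end{aligned}$$

The Kullback–Leibler divergence between these two probability measures is

$$K_n(\theta,G)=\sum_w\mathbb M_n\{w\}\log\frac{\mathbb M_n\{w\}}{M_{\theta,G}\{w\}}.$$

Here and below, $w$ runs over the finitely many atoms of $\mathbb M_n$.

**PROPOSITION 1.** *Almost surely, there is a finite $c_n$, depending on the data but not on $(\theta,G)$, such that for all $(\theta,G)$,*

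$$\ell_n(\theta,G)=c_n+\mathbb P_nm_\theta-K_n(\theta,G).\tag{3}$$

*Moreover,*

$$K_n(\theta,G)\ge\sum_w\Bigl(\sqrt{\mathbb M_n\{w\}}-\sqrt{M_{\theta,G}\{w\}}\Bigr)^2\ge 0.\tag{4}$$

*Proof.* We have $K_n(\theta,G)=\mathbb P_n\log\mathbb M_n\{W\}-\mathbb P_n\log M_{\theta,G}\{W\}$, where

$$\log M_{\theta,G}\{W\}=R\log\bigl[s_\theta(X)G\{X\}\bigr]+(1-R)\log\bigl[(1-p_S)Q_S(\theta,G)\bigr].$$

The terms in $s_\theta$ cancel in $\mathbb P_nm_\theta-K_n(\theta,G)$. This gives (3) with

$$c_n=\mathbb P_n\bigl[R\log(f_0/s_0)-(1-R)\log(1-p_S)+\log\mathbb M_n\{W\}\bigr].$$

For (4), the inequality $-\log u\ge 2(1-\sqrt u)$ yields $K_n(\theta,G)\ge 2-2\sum_w\sqrt{\mathbb M_n\{w\}M_{\theta,G}\{w\}}$, and $2\ge\sum_w(\mathbb M_n\{w\}+M_{\theta,G}\{w\})$. □

## 3. MAIN RESULT: CONSISTENCY

We work under the following conditions.

**B1.** $p_j>0$ and $Q_j(\theta_0,G_0)>0$ for every $j$.

**B2.** The parameter set $\Theta$ is compact and metric.

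**B3.** For every $y$, $x$ and $j$, the map $\theta\mapsto f_\theta(y\mid x)$ is upper semicontinuous and the map $\theta\mapsto Q_j^*(x,\theta)$ is continuous.

**B4.** The function $F\equiv\sup_{\theta\in\Theta}\log(f_\theta/f_0)$ satisfies $P_0F<\infty$.

**B5.** If $f_\theta=f_0$ almost everywhere for $\nu\times G_0$, then $\theta=\theta_0$.

As usual in Wald's method, suprema of $f_\theta$ over small open balls of $\Theta$ are understood to be measurable. VW need the same convention, since it is a hypothesis of the one-sided uniform law of large numbers used in their Lemma A.5. It is automatic if $f_\theta$ is continuous in $\theta$.

A class $\mathcal H$ of integrable functions on $\mathcal X$ is *Glivenko–Cantelli* (GC) if $\sup_{h\in\mathcal H}|n^{-1}\sum_{i=1}^nh(X_i)-G_0h|\le\Delta_n$ for random variables $\Delta_n$ that tend to zero almost surely.

**THEOREM 1 (Consistency).** *Assume B1–B5, and let $(\hat\theta_n,\widehat G_n)$ be an MLE for all large $n$. Let $\mathcal H$ be a GC-class with $\sup_{h\in\mathcal H}G_0|h|<\infty$. Then, almost surely,*

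$$\hat\theta_n\to\theta_0\qquad\text{and}\qquad\sup_{h\in\mathcal H}\bigl|(\widehat G_n-G_0)h\bigr|\to0.$$

This contains Theorem 2 of VW, whose hypotheses are labelled C1–C5. Their C3 and C4 are our B2 and B4. Their C5 includes B1 and the identifiability of $(\theta_0,G_0)$ from complete data, which implies B5. Their C2 is B3 with the stronger requirement that $Q_j^*$ be uniformly continuous in the pair $(x,\theta)$. Their C1, that $\mathcal X$ be a Borel subset of its compact completion, is not needed.

The restricted MLE exists under B2 and B3, because (1) is upper semicontinuous on the product of $\Theta$ and a simplex. The unrestricted MLE may fail to exist. As in VW, the theorem applies to it when it does exist.

The proof has three steps. First, we exhibit a $\widetilde G_n$ with $K_n(\theta_0,\widetilde G_n)\to0$, so that (3) gives

$$0\le K_n(\hat\theta_n,\widehat G_n)\le\mathbb P_nm_{\hat\theta_n}+o(1).$$

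Second, Wald's argument applied to the right side, which does not involve $G$, shows both that $\hat\theta_n\to\theta_0$ and that $K_n(\hat\theta_n,\widehat G_n)\to0$. Third, (4) gives convergence of the fitted probabilities of the strata in $\mathcal J$, and these, together with $\hat\theta_n$, determine $\widehat G_n$ through the likelihood equations.

## 4. EXAMPLES

If $\theta\mapsto f_\theta(y\mid x)$ is continuous, then B3 holds for every choice of strata, by Scheffé's lemma. In both examples we assume B1 and B2.

*Example 2 (Logistic regression with unbounded covariates).* In Example 1 we have $F\le-\log f_0$, so $P_0F\le\log 2$. Condition B5 holds if $G_0$ is not concentrated on a proper linear subspace, and Theorem 1 applies to every such $G_0$.

By contrast, $\sup_{x\in R^d}|f_\theta(1\mid x)-f_\eta(1\mid x)|=1$ whenever $\theta$ and $\eta$ are linearly independent. Thus, if $d\ge2$ and $\Theta$ has an interior point, condition C2 of VW fails for every semi-metric on $\mathcal X=R^d$.

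*Example 3 (Normal linear regression).* Let $Y$ given $X=x$ be $\mathrm N(\beta'x,\sigma^2)$, with $\theta=(\beta,\sigma)$ in a compact subset of $R^d\times(0,\infty)$. The densities are uniformly bounded and $\log f_0$ is integrable, so B4 holds. If $G_0$ is not concentrated on a proper linear subspace, Theorem 1 applies with strata of any shape and no moment condition on $X$.

## 5. DISCUSSION AND FURTHER PROBLEMS

VW identify the consistency of $\hat\theta_n$ and of the fitted stratum probabilities as the hard part of their proof. They treat it with a preliminary lower bound on these probabilities, a family of mixtures $\widetilde G_\lambda$, uniform laws of large numbers for several auxiliary classes, possibly defective subsequential limits, a Hellinger estimate as $\lambda\downarrow0$, Prohorov's theorem, and an extension of the model. Here Proposition 1 and Lemmas A.1 and A.2 replace all of these. The reason is that $K_n(\theta,G)\ge0$ wherever $G$ puts its mass, so nothing has to be known about $\widehat G_n$ until the consistency of $\hat\theta_n$ has been proved.

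Like VW, we have treated only Bernoulli sampling with positive selection probabilities. If some $p_j$ is zero, the conditional likelihood need not identify $\theta$, and the information about $\theta$ in $K_n$ would have to be used as well. We do not address that case, or sampling without replacement.

## APPENDIX: PROOFS FOR SECTION 3

Conditions B1–B5 are in force, and limits of random quantities are almost sure unless stated otherwise. For $j\in\mathcal J$, the strong law gives

$$a_{nj}\to a_j\equiv(1-p_j)Q_j(\theta_0,G_0)>0.$$

For $j\notin\mathcal J$, we have $a_{nj}=0$ almost surely.

**LEMMA A.1.** *There are random variables $\varepsilon_n\to0$ such that, for all large $n$,*

$$0\le K_n(\hat\theta_n,\widehat G_n)\le\mathbb P_nm_{\hat\theta_n}+\varepsilon_n.\tag{5}$$

*Proof.* Since $\mathrm E(R\mid X)=s_0(X)$, the strong law gives $\mathbb G_n(h/s_0)\to G_0h$ for each bounded measurable $h$. In particular $z_n\equiv\mathbb G_n(1/s_0)\to1$. For large $n$, therefore,

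$$d\widetilde G_n=\frac{d\mathbb G_n}{z_ns_0}$$

defines a probability measure on the observed covariates. Taking $h=Q_j^*(\cdot,\theta_0)$ shows that $Q_j(\theta_0,\widetilde G_n)\to Q_j(\theta_0,G_0)$. On $\mathcal X$, the measure $M_{\theta_0,\widetilde G_n}$ equals $\mathbb G_n/z_n$. Hence

$$\varepsilon_n\equiv K_n(\theta_0,\widetilde G_n)=(\mathbb P_nR)\log z_n+\sum_{j\in\mathcal J}a_{nj}\log\frac{a_{nj}}{(1-p_j)Q_j(\theta_0,\widetilde G_n)}\to0.$$

Now substitute (3) in $\ell_n(\hat\theta_n,\widehat G_n)\ge\ell_n(\theta_0,\widetilde G_n)$, and use $m_{\theta_0}=0$ and (4). □

**LEMMA A.2.** *We have $\hat\theta_n\to\theta_0$ and $K_n(\hat\theta_n,\widehat G_n)\to0$.*

*Proof.* The number $-P_0m_\theta$ is the integral, with respect to $s_0\,dG_0$, of the Kullback–Leibler divergence between the conditional densities $\pi f_0/s_0$ and $\pi f_\theta/s_\theta$. Thus $P_0m_\theta\le0$. Since $\pi>0$ and $s_0>0$, equality forces $f_\theta(\cdot\mid x)$ and $f_0(\cdot\mid x)$ to be proportional $\nu$-almost everywhere, for $G_0$-almost every $x$. Proportional probability densities are equal. By B5, then,

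$$P_0m_\theta<0\qquad\text{for }\theta\ne\theta_0.$$

For a small open ball $U\subset\Theta$, put

$$m_U=R\log\frac{\sup_{\theta\in U}f_\theta\big/\inf_{\theta\in U}s_\theta}{f_0/s_0}.$$

Then $m_\theta\le m_U\le F-\log p_*$ for $\theta\in U$. By B3, $m_U$ decreases to $m_\theta$ as $U$ shrinks to its centre $\theta$. By B4 and monotone convergence, $P_0m_U$ decreases to $P_0m_\theta\in[-\infty,0]$.

Fix $\varepsilon>0$. Choose a ball $U_0$ about $\theta_0$, of radius less than $\varepsilon$, with $P_0m_{U_0}<\varepsilon$. Cover the compact set $\Theta\setminus U_0$ by balls $U_1,\dots,U_k$ with $P_0m_{U_i}<0$. Whenever $\hat\theta_n\in U_i$, (5) gives

$$0\le K_n(\hat\theta_n,\widehat G_n)\le\mathbb P_nm_{U_i}+\varepsilon_n.$$

The right side tends to $P_0m_{U_i}$ by the strong law, so for $i\ge1$ this can happen only finitely often. Hence $\hat\theta_n\in U_0$ eventually, and $\limsup_nK_n(\hat\theta_n,\widehat G_n)<\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. □

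The next lemma is needed only for the uniformity in $h$. It records two standard facts; see Kosorok (2008, Section 8.3) and van der Vaart & Wellner (2000). For completeness, a direct proof follows that of the theorem.

**LEMMA A.3.** *Let $\mathcal H$ be a GC-class that is bounded in $L_1(G_0)$.*

(i) *There is a measurable $H$ with $G_0H<\infty$ and $|h|\le H$ for all $h\in\mathcal H$.*

(ii) *For every bounded measurable $\xi=\xi(R,X)$, we have $\sup_{h\in\mathcal H}|(\mathbb P_n-P_0)\xi h|\to0$.*

*Proof of Theorem 1.* Lemma A.2 gives $\hat\theta_n\to\theta_0$. Write $\widehat Q_j=Q_j(\hat\theta_n,\widehat G_n)$. Each $j\in\mathcal J$ is eventually an atom of $\mathbb M_n$, so Lemma A.2 and (4) give $(1-p_j)\widehat Q_j\to a_j>0$. Consequently

$$\delta_n\equiv\sum_{j\in\mathcal J}\Bigl|\frac{a_{nj}}{\widehat Q_j}-(1-p_j)\Bigr|\to0.$$

Take $n$ so large that $\ell_n(\hat\theta_n,\widehat G_n)\ge c_n-\varepsilon_n>-\infty$. For a measurable $A\subset\mathcal X$ and $|t|<1$, the probability measure $dG_t=(1+t1_A)\,d\widehat G_n/\{1+t\widehat G_n(A)\}$ is concentrated on $D_n$. Therefore

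$$\begin{aligned}
\ell_n(\hat\theta_n,G_t)-\ell_n(\hat\theta_n,\widehat G_n)
={}&\mathbb G_n(A)\log(1+t)-\log\{1+t\widehat G_n(A)\}\\
&+\sum_{j\in\mathcal J}a_{nj}\log\Bigl\{1+\frac t{\widehat Q_j}\int_AQ_j^*(\cdot,\hat\theta_n)\,d\widehat G_n\Bigr\}
\end{aligned}$$

is maximal at $t=0$. Its derivative there vanishes, which gives the likelihood equations

$$\mathbb G_n(A)=\int_A\hat s_n\,d\widehat G_n,\qquad \hat s_n\equiv1-\sum_{j\in\mathcal J}\frac{a_{nj}}{\widehat Q_j}\,Q_j^*(\cdot,\hat\theta_n).\tag{6}$$

Comparison with (2) shows that $|\hat s_n-s_{\hat\theta_n}|\le\delta_n$ on all of $\mathcal X$. Eventually, then, $\hat s_n\ge p_*/2$ everywhere, and (6) yields $d\widehat G_n=d\mathbb G_n/\hat s_n$, whatever the choice of $D_n$. With $H$ as in Lemma A.3(i), it follows that

$$\sup_{h\in\mathcal H}\bigl|\widehat G_nh-\mathbb G_n(h/s_0)\bigr|\le\frac2{p_*^2}\Bigl\{\delta_n\,\mathbb G_nH+\mathbb G_n\bigl(H|s_{\hat\theta_n}-s_0|\bigr)\Bigr\}.\tag{7}$$

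Let $U$ be the open ball of radius $1/k$ about $\theta_0$. Since $\hat\theta_n\in U$ eventually, the strong law bounds the limit superior of the expression in braces by $G_0(H\sup_{\theta\in U}|s_\theta-s_0|)$. This bound tends to zero as $k\to\infty$, by B3 and dominated convergence. Thus the left side of (7) tends to zero.

Finally, $\mathbb G_n(h/s_0)-G_0h=(\mathbb P_n-P_0)(Rh/s_0)$ tends to zero uniformly in $h\in\mathcal H$, by Lemma A.3(ii) with $\xi=R/s_0(X)$. □

*Proof of Lemma A.3.* (i) Let $H_0$ be the least measurable majorant of $\sup_h|h-G_0h|$. As usual, the observations are the coordinates of a product space, so that majorants commute with evaluation at $X_n$. Subtracting consecutive partial sums gives

$$H_0(X_n)\le n\Delta_n+(n-1)\Delta_{n-1}=o(n)$$

almost surely. By the second Borel–Cantelli lemma, $\sum_nG_0(H_0>n)<\infty$, so $G_0H_0<\infty$. Take $H=H_0+\sup_hG_0|h|$.

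(ii) We use an auxiliary sample, as in the usual symmetrization argument. Replacing $\xi$ by $\xi'$ changes the supremum by at most $\|\xi-\xi'\|_\infty(\mathbb P_n+P_0)H$. By approximation with simple functions and linearity, we may therefore take $\xi$ to be an indicator. We may also assume that $\alpha\equiv P_0(\xi=0)>0$, since otherwise the claim is the GC property itself.

Let $V_1,V_2,\dots$ be i.i.d., independent of the triples $(R_i,Y_i,X_i)$, with the law of $X$ given $\xi=0$. Replacing $X_i$ by $V_i$ whenever $\xi_i=0$ produces another i.i.d. sample from $G_0$. The GC property for that sample says that

$$(\mathbb P_n-P_0)\xi h+\Bigl\{\frac1n\sum_{i=1}^n(1-\xi_i)h(V_i)-\alpha\,\mathrm Eh(V_1)\Bigr\}\to0\quad\text{uniformly in }h\in\mathcal H.\tag{8}$$

By Fubini's theorem and the strong law, for almost every sequence of triples, (8) holds almost surely in the $V_i$, and $n^{-1}\sum_{i=1}^n(1-\xi_i)\to\alpha$. Fix such a sequence and any $h_1,h_2,\dots\in\mathcal H$.

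At $h=h_n$, the term in braces tends to zero in probability. Indeed, its mean tends to zero, and splitting $h_n$ according to whether $H\le c$ bounds its mean absolute deviation by $cn^{-1/2}+2\,\mathrm E[H(V_1)1\{H(V_1)>c\}]$ for every $c>0$. By (8), the numbers $(\mathbb P_n-P_0)\xi h_n$, which do not depend on the $V_i$, tend to zero. Since the $h_n$ were arbitrary, (ii) follows. □
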